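\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ts}{\Theta^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tp}{\widehat\Theta^{\mathrm{pair}}}
\newcommand{\Tj}{\widehat\Theta^{\mathrm{joint}}}

\title{Minimax Rates and Phase Transitions for Byzantine-Robust Sparse Softmax Regression with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
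We determine the minimax error of $s$-sparse softmax regression with $K$ classes and $d$ features, when $N=mn$ observations are stored on $m$ machines and a fraction $\alpha$ of the machines is Byzantine. For sub-Gaussian designs and $\alpha$ bounded away from $1/2$, the Frobenius rate is
\[
\min\Big\{\sqrt K,\ K\sqrt{s\log(ed/s)/N}+\alpha K/\sqrt n+\alpha K^{3/2}/n\Big\},
\]
with no condition relating $n,m,K,s,d$. The Byzantine part of the minimax excess log-loss is $\alpha^2/n$, $\alpha^2K/n^2$ or $\alpha/n$, with transitions at $K=n$ and $K=n/\alpha$. Both rates are attained in $O(\log N)$ rounds of gradient-sized messages without knowing $\alpha$. A polynomial-time variant improves the previous bound by a factor $K^{3/2}$. When machines have different designs and each holds only $q$ classes, we find a further transition at $\alpha\asymp q/K$.
\end{abstract}

\section{Introduction}

Many classification tasks have a large number of labels and features, while each label depends on few features. Sparse softmax regression is a standard model for such tasks \citep{tian,abramovich}. If the data are spread over many machines, it is usually fitted by exchanging gradients with a master \citep{jordan}.

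Some machines may be Byzantine, that is, free to report anything. A large number $K$ of classes helps such machines. An honest machine with $n$ observations sees a given class only about $n/K$ times, whereas a Byzantine machine can aim every report at that class. The cost of robustness should therefore depend on how $K$ compares with $n$.

The closest earlier result is Theorem~1 of \citet{source}. They combine an $\ell_1$-penalized surrogate likelihood with a coordinate-wise $\beta$-trimmed mean, $\beta\ge\alpha$, and obtain
\begin{equation}\label{eq:old}
\|\widehat\Theta-\Ts\|_F\lesssim K^{5/2}\Big(\sqrt{\frac{s\log(Kd)}N}+\frac{2\beta+\alpha}{1-2\beta}\sqrt{\frac{s\log(Kd)}n}\Big).
\end{equation}
Their theorem assumes an incoherent Hessian and $n\gtrsim mK^{12}s^4\log^6(d)\log(Kd)$. They list the dependence on $K$, unknown $\alpha$ and heterogeneous machines as open problems. The factor $K^{5/2}$ goes back to the centralized bound of \citet{tian}, whose lower bound has the factor $K$.

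For general losses, \citet{yin} identified $\alpha/\sqrt n$ as an unavoidable cost, and \citet{zhu} nearly attained it for strongly convex losses. Sparse problems with one response were treated by \citet{tu} and \citet{revisited}. Without covariates, \citet{qiao} showed that untrusted batches cost $\alpha/\sqrt n$ in total variation, and \citet{bateni} found the Hellinger rate for $n=1$. None of these results determines the joint effect of $K$, $n$ and $\alpha$ in softmax regression.

This paper addresses the three open problems. \emph{First}, we give matching upper and lower bounds for the Frobenius error, the $\ell_{1,1}$ error and the excess log-loss, for all $n,m,K,s,d$. They require neither incoherence nor knowledge of $\alpha$, and they show new regimes once $K>n$. The optimal procedures use an exhaustive search at the master. \emph{Second}, a polynomial-time version replaces $K^{5/2}$ by $K$ in \eqref{eq:old} as soon as $n\ge K$. \emph{Third}, for $\alpha$ below a constant, we allow each machine its own design and its own subset of the classes. We determine the minimax excess log-loss in that model outside a constant-factor window of $\alpha$, across which it can jump.

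The main device is to replace the fitted probabilities in the gradient by a label simulated from the current model. At the true parameter the message is exactly symmetric, however few observations it contains. Near the true parameter, trimming causes a bias that is only a small multiple of the current error, so iteration removes it. Related ideas are simulated moments \citep{mcfadden} and conditionally unbiased bounded-influence scores \citep{kunsch}. We also use the pairwise regressions of \citet{begg}, direction-wise trimming \citep{lugosi}, Frank--Wolfe steps \citep{jaggi} in shrinking regions \citep{garber}, and local entropy \citep{lecam}.

Section~\ref{sec:setup} fixes the model of failures, Section~\ref{sec:main} contains the algorithm and the theorems, and Section~\ref{sec:disc} lists what remains open. All proofs are in the Appendix.

\subsection*{Notations}
Let $[n]=\{1,\dots,n\}$ and $s_d=s\log(ed/s)$. The Euclidean norm is $\|\cdot\|$, and $e_k$ is the $k$th unit vector. A matrix $V$ has columns $v_k$, Frobenius norm $\|V\|_F$ and entrywise $\ell_1$ norm $\|V\|_{1,1}$. For a set $A$ of classes, with $\bar v$ the average of $(v_k)_{k\in A}$, put
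\[
\|V\|_A^2=\frac1{|A|}\sum_{k\in A}\|v_k-\bar v\|^2=\frac1{2|A|^2}\sum_{k,h\in A}\|v_k-v_h\|^2 .
\]
Then $\|V\|_A\le\max_k\|v_k\|$, and $\|v_k-v_h\|\le\sqrt{2|A|}\,\|V\|_A$ for $k,h\in A$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\bar\alpha,\sigma,c_0,R$ below, and also on $c_1,C_1$ under Assumption~\ref{asB}.

Let $G_1,\dots,G_m$ be matrices and let $|\cdot|$ be a seminorm.
\begin{definition}[Trimmed average]
$\operatorname{trim}_\tau\{G_\ell\}=m^{-1}\sum_\ell G_\ell\one\{|G_\ell|\le\tau\}$.
\end{definition}
\begin{definition}[Metric median; \citealp{nemirovski,hsu}]
Among the closed balls that are centered at some $G_\ell$ and contain more than $m/2$ of the matrices, take one of smallest radius. Its center is $\operatorname{med}\{G_\ell\}$.
\end{definition}

\section{Problem Setup}\label{sec:setup}
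Each of $m\ge1$ machines holds $n\ge1$ observations, and $N=mn$. In each round a reliable master broadcasts a query and every machine replies. At most $\alpha m$ machines are Byzantine, where $\alpha\le\bar\alpha$ for a fixed $\bar\alpha<1/2$. The adversary may choose these machines and their replies after seeing all data and all random numbers used by the algorithm. The master needs no data of its own. It knows $\bar\alpha$, but not $\alpha$.

\section{Main Results}\label{sec:main}
\subsection{Softmax Regression}\label{sec:soft}
The observations are i.i.d.\ copies of $(x,y)\in\mathbb R^d\times[K]$, $K\ge2$, with
\[
\PP(y=k\mid x)=\frac{\exp\ip{\theta_k^\star}{x}}{\sum_{h=1}^K\exp\ip{\theta_h^\star}{x}},\qquad \theta_K^\star=0 .
\]
In all parameter matrices, column $K$ is zero.

\begin{assumption}\label{asA}
\textup{(A1)} For every unit vector $v$, $\E\exp(\ip vx^2/\sigma^2)\le2$ and $\E\ip vx^2\ge c_0>0$.
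\textup{(A2)} Every column of $\Ts$ lies in $\mathcal S=\{\theta:\|\theta\|_0\le s,\ \|\theta\|\le R\}$, where $1\le s\le d$.
\end{assumption}
This is Assumption~A of \citet{source}, except that $x$ need not be centered.

The algorithm estimates the columns indexed by a set $A$, which is either a pair $\{k,K\}$ or $[K]$. Put
\[
a=|A|,\qquad \nu=na/K,\qquad D=as_d .
\]
Given a query $U$, machine $\ell$ draws, for each of its observations with $y_i\in A$, a label $\tilde y_i\in A$ with probabilities proportional to $\exp\ip{u_k}{x_i}$. Its message is
\begin{equation}\label{eq:msg}
G_\ell(U)=\sum_{i:\,y_i\in A}x_i\,(e_{\tilde y_i}-e_{y_i})^\top .
\end{equation}
The master receives $\widehat G_\ell$, which equals $G_\ell(U)$ if machine $\ell$ is honest.

For a radius $r\in(0,R]$, let $\Lambda_r$ be the lattice of $d\times A$ matrices with entries in $\frac r{2\sqrt s}\mathbb Z$ and column $K$ zero. The search directions are
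\[
\mathcal V_r=\{V\in\Lambda_r:\ \|V\|_A\le2r,\ \max_k\|v_k\|\le3R\}.
\]
For $V\in\mathcal V_r$ we measure messages in one of two seminorms:
\[
\begin{array}{lll}
\text{Option I:}& |G|_V=|\ip GV|,&\kappa=1;\\[2pt]
\text{Option II (only for $a=2$):}& |G|_V=\max_{V'\in\mathcal V_r}|\ip G{V'}|,&\kappa=D .
\end{array}
\]
For a large constant $M$, set
\begin{equation}\label{eq:tau}
z=\nu r^2,\qquad b=\min\{1,\sqrt a\,r\},\qquad \zeta=z,\qquad \tau=M\big(\zeta+\sqrt{\kappa(b^2+\zeta)}\big).
\end{equation}
The value of $\zeta$ will change in Section~\ref{sec:het}. Using the seminorm $|\cdot|_V$, define
\begin{equation}\label{eq:agg}
\widehat g(V)=\begin{cases}\ip{\operatorname{trim}_\tau\{\widehat G_\ell\}}{V},& z\le M\kappa,\\ \ip{\operatorname{med}\{\widehat G_\ell\}}{V},& z>M\kappa .\end{cases}
\end{equation}

\begin{algorithm}[ht]
\caption{Robust Frank--Wolfe method with simulated labels}\label{alg}
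\KwIn{Class set $A$, an option, $s$, $R$, and constants $M,J$.}
Set $\Theta_0=0$ and $T=\lceil\log_2N\rceil$\;
\For{$t=0,\dots,T-1$}{
Set $r=r_t=2^{-t}R$ and $U_0=\Theta_t$\;
\For{$j=0,\dots,J-1$}{
Broadcast $U_j$ and collect $\widehat G_1,\dots,\widehat G_m$\;
Choose $V_j\in\operatorname{argmin}_{V\in\mathcal V_r}\widehat g(V)$\;
Set $U_{j+1}=\frac j{j+2}U_j+\frac2{j+2}(\Theta_t+V_j)$\;
}
Project $U_J$, in $\|\cdot\|_A$, onto the parameter matrices with columns in $\mathcal S$\;
Round the entries toward zero to obtain $\Theta_{t+1}\in\Lambda_{r/2}$\;
}
\KwOut{$\Theta_T$.}
\end{algorithm}

The \emph{pairwise estimator} $\Tp$ takes its $k$th column from a run with $A=\{k,K\}$; these $K-1$ runs proceed in parallel. The \emph{joint estimator} $\Tj$ is the output for $A=[K]$ under Option~I. Both use $O(\log N)$ rounds, and a machine sends $(K-1)d$ numbers per round. In the theorems, $M$ and $J$ are sufficiently large constants.

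\begin{theorem}\label{thm1}
Let Assumption~\ref{asA} hold and let $u\ge0$. Under Option~I, with probability at least $1-e^{-u}$,
\[
\|\Tp-\Ts\|_F\le C\rho(u),\qquad \|\Tp-\Ts\|_{1,1}\le C\sqrt{Ks}\,\rho(u),
\]
where
\[
\rho(u)=\min\Big\{\sqrt K,\ K\sqrt{\frac{s_d+u}N}+\frac{\alpha K}{\sqrt n}+\frac{\alpha K^{3/2}}n\Big\}.
\]
Under Option~II the same bounds hold with $\alpha\sqrt{s_d}$ in place of $\alpha$, and the number of arithmetic operations is polynomial in $N,K,d$.
\end{theorem}

\begin{remark}
Take $u\asymp\log(Kd)$ and suppose only that $n\ge K$. The polynomial-time option then gives
\[
\|\Tp-\Ts\|_F\lesssim K\Big(\sqrt{\frac{s\log(Kd)}N}+\alpha\sqrt{\frac{s\log(ed/s)}n}\Big).
\]
This improves \eqref{eq:old}, and the accompanying $\ell_{1,1}$ bound, by a factor $K^{3/2}$, for any number of machines. Option~I removes a further factor $\sqrt{s_d}$ from the Byzantine term.
\end{remark}

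\subsubsection{Prediction}
Let $\mathcal R(\Theta)$ be the excess expected log-loss of $\Theta$. Equivalently, it is the Kullback--Leibler divergence from the true conditional law of $y$ to the fitted one, averaged over $x$. Define
\[
\omega=\begin{cases}\alpha^2/n,&K\le n,\\ \alpha^2K/n^2,&n\le K\le n/\alpha,\\ \alpha/n,&K\ge n/\alpha .\end{cases}
\]

\begin{theorem}\label{thm2}
Let Assumption~\ref{asA} hold and let $u\ge0$. With probability at least $1-e^{-u}$,
\[
\mathcal R(\Tj)\asymp\|\Tj-\Ts\|_{[K]}^2\le C\min\Big\{1,\ \frac{Ks_d+u}N+\omega\Big\}.
\]
\end{theorem}

\begin{remark}
This does not follow from the bounds for binary problems. For $K\le n$, inserting Theorem~\ref{thm1} in $\mathcal R(\Tp)\lesssim\|\Tp-\Ts\|_F^2/K$ gives the Byzantine term $K\alpha^2/n$, which is $K$ times larger than $\omega$.
\end{remark}

\subsubsection{Optimality}
\begin{theorem}\label{thm3}
Fix any design satisfying \textup{(A1)} and any protocol, with no limit on communication or computation. Let $\widehat\Theta$ be its output. For each of the inequalities
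\begin{gather*}
\|\widehat\Theta-\Ts\|_F\ge c\rho(0),\qquad \|\widehat\Theta-\Ts\|_{1,1}\ge c\sqrt{Ks}\,\rho(0),\\
\mathcal R(\widehat\Theta)\ge c\min\{1,\ Ks_d/N+\omega\},
\end{gather*}
there are a parameter $\Ts$ satisfying \textup{(A2)} and an adversary under which it holds with probability at least $1/7$. This remains true if machine~$1$ is known to be honest and the Byzantine set must be independent of the data.
\end{theorem}

\begin{remark}
Suppose $Ks_d/N\to0$. Then the centralized Frobenius rate can be retained if and only if
\[
\alpha\lesssim\sqrt{s_d/m}\,\min\{1,\sqrt{n/K}\}.
\]
For $K\le n$, this exceeds the level $m^{-1/2}$ of \citet{source} by the factor $\sqrt{s_d}$. For $K\gg ns_d$, no method retains the centralized rate at $\alpha\asymp m^{-1/2}$. Option~II retains it when $\alpha\lesssim m^{-1/2}\min\{1,\sqrt{n/K}\}$. Once $K\ge n/\alpha$, no method improves on the zero matrix by more than a constant factor in worst-case Frobenius error, although the excess log-loss can still be as small as $Ks_d/N+\alpha/n$.
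\end{remark}

\subsection{Heterogeneous Machines}\label{sec:het}
Now let machine $\ell$ have its own design and its own set $A_\ell\subseteq[K]$ of $q\ge2$ classes. Its observations are i.i.d., with $\PP(y=k\mid x)$ proportional to $\exp\ip{\theta_k^\star}x$ on $A_\ell$. Different machines are independent, and $\mathcal R$ is the average of their excess log-losses. One example is that machine $\ell$ samples from the population of Section~\ref{sec:soft} conditionally on $y\in A_\ell$.

\begin{assumption}\label{asB}
Every design satisfies \textup{(A1)}, and $\Ts$ satisfies \textup{(A2)}. Each pair of distinct classes is contained in at least $c_1mq^2/K^2$ and at most $C_1mq^2/K^2$ of the sets $A_\ell$, where $c_1,C_1>0$.
\end{assumption}
The last condition is automatic for $q=K$. By Chernoff's bound, it holds with high probability for uniformly random sets if $m\ge C(K/q)^2\log K$.

We change Algorithm~\ref{alg} in three ways. Machine $\ell$ simulates labels in $A\cap A_\ell$, we take $\zeta=z+nb^2/q$ in \eqref{eq:tau}, and we always use the trimmed average in \eqref{eq:agg}.

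\begin{theorem}\label{thm4}
Under Assumption~\ref{asB} there are constants $\alpha_0,C_0>0$ such that the following holds for $\alpha\le\alpha_0$. Put $\bar q=\min\{n,q\}$ and
\[
\omega_q=\begin{cases}\min\{\alpha^2K/(n\bar q),\ \alpha/\bar q\},&\alpha\le\alpha_0q/K,\\ \alpha/\bar q,&\alpha>\alpha_0q/K .\end{cases}
\]
\textup{(a)} Theorem~\ref{thm2} holds with $\omega_q$ in place of $\omega$. If $q=K$, Theorem~\ref{thm1} holds as well.

\noindent\textup{(b)} Fix the designs and the sets $A_\ell$, and let $\alpha\notin(\alpha_0q/K,\,C_0q/K)$. For every protocol there are a parameter and an adversary such that $\mathcal R(\widehat\Theta)\ge c\min\{1,Ks_d/N+\omega_q\}$ with probability at least $1/7$.
\end{theorem}

\begin{remark}
Let $n\gg q$ and $K\gg q$. As $\alpha$ crosses the order $q/K$, the Byzantine cost jumps from $q/(nK)$ to $1/K$. Beyond that point it is $\alpha/q$, however large the local samples are.
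\end{remark}

\section{Discussion}\label{sec:disc}
The rates above are governed by $\bar q$, the order of the number of distinct classes that one machine observes. About $m\bar q/K$ machines carry evidence on a given class. The cost of robustness grows as this number falls, and whole classes are lost when it falls below the order of $\alpha m$.

Some limitations remain. Option~I searches up to $e^{O(D)}$ directions, and we do not know how much of the loss of Option~II is necessary in polynomial time. The algorithm needs $s$ and bounds on $R,\sigma,c_0$. It takes $O(\log N)$ rounds, whereas \eqref{eq:old} is obtained in one round under its large-$n$ condition. Theorem~\ref{thm4} requires a small constant $\alpha_0$ and locates its transition only up to a constant factor. We have not studied support recovery, optimized the constants or run experiments.

\appendix
\section{Appendix}
We treat the two models together; Section~\ref{sec:soft} has $q=K$ and identical designs. Fix a run with class set $A$, restrict $\Ts$ to the columns in $A$, and let $B_\ell=A\cap A_\ell$. In every run considered, $q=K$ or $A=[K]$, so $|B_\ell|/q=\nu/n$. For an observation of machine $\ell$ and $k\in B_\ell$, put
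\[
w=\PP(y\in B_\ell\mid x),\qquad \pi_k(\Theta)=\frac{\exp\ip{\theta_k}x}{\sum_{h\in B_\ell}\exp\ip{\theta_h}x},
\]
and define
\[
F_\ell(\Theta)=-\frac n\nu\,\E\big[\one\{y\in B_\ell\}\log\pi_y(\Theta)\big],\qquad F=\frac1m\sum_\ell F_\ell .
\]
Given $x$ and $y\in B_\ell$, the label has law $\pi(\Ts)$. Hence
\begin{equation}\label{eq:mean}
\nabla F_\ell(\Ts)=0,\qquad \E\ip{G_\ell(U)}V=\nu\ip{\nabla F_\ell(U)}V .
\end{equation}
For $A=[K]$ we have $\mathcal R(\Theta)=F(\Theta)-F(\Ts)$.

Labels are simulated by attaching an independent uniform variable to each observation and inverting the distribution function of $\pi(U)$. The uncorrupted messages $G_\ell(U)$ are then defined for all $\ell$ and $U$ at once. For fixed $U$ they are independent across $\ell$.

Let $\mu,L$ be the curvature constants of Lemma~\ref{lem1}. Fix $\varepsilon=\mu/512$, an integer $J\ge2^{13}L/\mu$, and $M$ as in Lemma~\ref{lem3}. Call a radius $r\in(0,R]$ \emph{safe} if the metric median is used at that radius, or if $4\alpha\tau\le\varepsilon z$.

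\subsection{Proofs of Theorems~\ref{thm1}, \ref{thm2} and \ref{thm4}(a)}

\begin{proposition}\label{prop}
Let $r_*,u\ge0$, and suppose that every radius $r\in(0,R]$ with $r\ge r_*$ is safe. With probability at least $1-e^{-u}$, whatever the adversary does,
\[
\|\Theta_T-\Ts\|_A\le C\Big(r_*+\sqrt{\frac{D+u}{m\nu}}\Big).
\]
\end{proposition}

\begin{proof}
Let $\bar r=\max\{r_*,C'\sqrt{(D+u)/(m\nu)}\}$ with $C'$ large. Call a matrix \emph{good at radius $r$} if it belongs to $\Lambda_r$, has columns in $\mathcal S$, and is within $r$ of $\Ts$ in $\|\cdot\|_A$. The start $\Theta_0=0$ is good at $r_0=R$.

\textbf{Step 1: A uniform event.}
A query of stage $t$ is a fixed convex combination of $\Theta_t$ and matrices $\Theta_t+V_j$. If $\Theta_t$ is good at $r_t$, the query has columns of norm at most $4R$ and is within $3r_t$ of $\Ts$. By Lemma~\ref{lem2}(a), the pairs (query, direction) that can arise from a good start belong to a deterministic set of size at most $Je^{66(J+1)D}$. By Lemma~\ref{lem3},
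\begin{equation}\label{eq:oracle}
|\widehat g(V)-\nu\ip{\nabla F(U)}V|\le\varepsilon\nu r_t^2
\end{equation}
holds for all these pairs and all stages with $r_t\ge\bar r$, except with probability
\[
\sum_{t:\,r_t\ge\bar r}2J\exp\{66(J+1)D-cm\nu r_t^2\}\le e^{-u}.
\]
The last inequality uses the geometric spacing of the radii and the choice of $C'$. We work on the event \eqref{eq:oracle}.

\textbf{Step 2: One stage halves the radius.}
Let $\Theta_t$ be good at $r=r_t\ge\bar r$, and put $f_j=F(U_j)-F(\Ts)$. By Lemma~\ref{lem2}(b), $\Ts-\Theta_t$ lies in the convex hull of $\mathcal V_r$. The choice of $V_j$, \eqref{eq:oracle} and convexity of $F$ give
\[
\ip{\nabla F(U_j)}{\Theta_t+V_j-U_j}\le\ip{\nabla F(U_j)}{\Ts-U_j}+2\varepsilon r^2\le-f_j+2\varepsilon r^2 .
\]
Also $\|\Theta_t+V_j-U_j\|_A\le4r$. With $\eta_j=2/(j+2)$, Lemma~\ref{lem1}(a) yields
\[
f_{j+1}-2\varepsilon r^2\le(1-\eta_j)(f_j-2\varepsilon r^2)+8L\eta_j^2r^2 .
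\]
Since $\eta_0=1$, induction gives $f_j\le2\varepsilon r^2+32Lr^2/(j+2)$ for $j\ge1$. Thus $f_J\le\mu r^2/128$, and strong convexity gives $\|U_J-\Ts\|_A\le r/8$. Projection at most doubles this distance. Rounding keeps the columns in $\mathcal S$ and moves each of them by at most $r/4$. So $\Theta_{t+1}$ is good at $r/2$.

\textbf{Step 3: The remaining stages.}
In any stage, whatever the replies, $\|U_J-\Theta_t\|_A\le2r_t$. The projection moves $U_J$ by at most $2r_t$, because $\Theta_t$ is feasible. Hence $\|\Theta_{t+1}-\Theta_t\|_A\le5r_t$. Let $t$ be the first index with $r_t<\bar r$ or $t=T$. By Step~2, $\Theta_t$ is good at $r_t$, so
\[
\|\Theta_T-\Ts\|_A\le r_t+5\sum_{t'\ge t}r_{t'}=11r_t\le11\max\{\bar r,R/N\}.
\]
Finally $R/N\le C\bar r$, since $m\nu\le N$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm1} and \ref{thm2}]
Trimming is used only when $z\le M\kappa$, and then $\tau\le C\sqrt\kappa\,(b+\sqrt\nu\,r)$. With $\alpha'=\alpha\sqrt\kappa$, Proposition~\ref{prop} therefore applies with
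\begin{equation}\label{eq:rstar}
r_*=C\Big(\frac{\alpha'}{\sqrt\nu}+\min\Big\{\frac{\alpha'\sqrt a}\nu,\sqrt{\frac{\alpha'}\nu}\Big\}\Big).
\end{equation}
For $A=[K]$ under Option~I we have $\nu=n$ and $r_*^2\asymp\omega$. The error never exceeds $2R$, and its square is comparable to $\mathcal R$ by Lemma~\ref{lem1}(a). This proves Theorem~\ref{thm2}.

For $A=\{k,K\}$ we have $\nu=2n/K$, $D=2s_d$ and $\|V\|_A=\|v_k\|/2$. The algorithm does not depend on $u$, so the proposition gives
\[
\|\widehat\theta_k-\theta_k^\star\|^2\le C\Big(\frac{K(s_d+\xi_k)}N+\frac{\alpha'^2K}n+\frac{\alpha'^2K^2}{n^2}\Big)
\]
for random variables $\xi_k\ge0$ with $\PP(\xi_k>u)\le e^{-u}$ for all $u\ge0$. Then $\E e^{\xi_k/2}\le2$. By Jensen's inequality the same holds for the average of the $\xi_k$, which is therefore at most $2u+2\log2$ with probability at least $1-e^{-u}$. Summing over $k$, and using also $\|\widehat\theta_k-\theta_k^\star\|\le2R$, gives the Frobenius bound. The $\ell_{1,1}$ bound follows because the error has at most $2Ks$ nonzero entries.

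Under Option~II the seminorm does not depend on $V$, so $\widehat g$ is linear. After scaling, $\mathcal V_r$ is the set of vectors in $\mathbb Z^d$ whose squared norm is at most a given number not exceeding $64s$. A linear function is optimized over this set in $O(ds^{3/2})$ operations by dynamic programming over the coordinates and the remaining budget. This computes $V_j$ and each of the $O(m^2)$ seminorms needed in a round. The projection keeps the $s$ entries of largest magnitude and rescales if necessary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}(a)]
For $A=[K]$ we have $z=nr^2$ and $\kappa=1$. Since $1+n/q\le2n/\bar q$,
\[
\frac{\alpha\tau}z\le C\Big(\alpha+\frac{\alpha b^2}{qr^2}+\frac\alpha{\sqrt n\,r}+\frac{\alpha b}{\sqrt{n\bar q}\,r^2}\Big).
\]
Take $\alpha_0$ small and $C'$ large. Using $b\le1$, the right side is at most $\varepsilon/4$ if $r^2\ge C'\alpha/\bar q$. Using $b\le\sqrt K\,r$, it is at most $\varepsilon/4$ if $\alpha\le\alpha_0q/K$ and $r^2\ge C'\alpha^2K/(n\bar q)$. So Proposition~\ref{prop} applies with $r_*^2=C'\omega_q$.

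If $q=K$ and $a=2$, then $\zeta\le2z$ and $\tau\le Cz+C\sqrt\kappa(b+\sqrt\nu\,r)$. For small $\alpha_0$ the choice \eqref{eq:rstar} is again valid, and the proof of Theorem~\ref{thm1} is unchanged.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}[Population bounds]\label{lem1}
Let $\Theta,\Theta'$ have columns of norm at most $4R$, and write $\pi=\pi(\Theta)$, $\pi'=\pi(\Theta')$. For every $\ell$ and $V$, with $k,h$ ranging over $B_\ell$:

\noindent\textup{(a)} $\nabla^2F_\ell(\Theta)[V,V]\asymp\|V\|_{B_\ell}^2$, and $\mu\|V\|_A^2\le\nabla^2F(\Theta)[V,V]\le L\|V\|_A^2$ for constants $\mu,L>0$.

\noindent\textup{(b)} $\E\big[w\sum_{k,h}(\sqrt{\pi_k\pi_h'}-\sqrt{\pi_h\pi_k'})^2\big]\asymp(\nu/n)\|\Theta-\Theta'\|_{B_\ell}^2$.

\noindent\textup{(c)} $\E w\asymp\nu/n$, and for $p\ge2$,
\[
\E\Big[w\sum_{k,h}\pi_k\pi_h'|\ip{v_k-v_h}x|^p\Big]\le\frac\nu n(C\sqrt p)^p\,\|V\|_{B_\ell}^2\max_{k,h}\|v_k-v_h\|^{p-2}.
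\]
\end{lemma}

\begin{lemma}[The lattice]\label{lem2}
\textup{(a)} The set $\mathcal V_r$ has at most $e^{66D}$ elements, and so does the intersection of $\Lambda_r$ with any $\|\cdot\|_A$-ball of radius $r$.
\textup{(b)} If $\Theta,\Theta'$ have columns in $\mathcal S$ and $\|\Theta-\Theta'\|_A\le r\le R$, then $\Theta-\Theta'$ lies in the convex hull of $\mathcal V_r$.
\end{lemma}

\begin{lemma}[Aggregation]\label{lem3}
Let $M$ be a sufficiently large constant and let $r$ be safe. Fix $V\in\mathcal V_r$ and a query $U$ with columns of norm at most $4R$ and $\|U-\Ts\|_A\le3r$. With probability at least $1-2e^{-cmz}$,
\[
|\widehat g(V)-\nu\ip{\nabla F(U)}V|\le\varepsilon z
\]
for every replacement of at most $\alpha m$ of the messages $G_\ell(U)$.
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem1}}
Call a positive function $f(x)$ \emph{regular} if $\E f^p\le C_p$ for every $p\in\mathbb Z$, where $C_p$ depends only on $p,\sigma,R$. Reciprocals of regular functions are regular. So are the product, minimum and maximum of two regular functions. By convexity of $t\mapsto t^p$, an average of any number of regular functions with common constants is regular.

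By (A1), $\exp\ip{\theta_h-\theta_k}x$ is regular. The average of these functions over $h\in B_\ell$ is $1/(|B_\ell|\pi_k)$, so $|B_\ell|\pi_k$ is regular. In the same way $q\,\PP(y=k\mid x)$ is regular, and so is its average over $k\in B_\ell$, which is $(n/\nu)w$.

For regular $f$, the Cauchy--Schwarz inequality and (A1) give
\begin{equation}\label{eq:reg}
\E f\asymp1,\qquad \E[f|\ip vx|^p]\le(C\sqrt p\,\|v\|)^p,\qquad \E[f\ip vx^2]\ge\frac{(\E\ip vx^2)^2}{\E[f^{-1}\ip vx^2]}\ge c\|v\|^2 .
\end{equation}
Applying this to $f=(n/\nu)w|B_\ell|^2\pi_k\pi_h'$ and to $f=(n/\nu)w$ proves (c). It also proves the first claim of (a), because
\[
\nabla^2F_\ell(\Theta)[V,V]=\frac n{2\nu}\E\Big[w\sum_{k,h}\pi_k\pi_h\ip{v_k-v_h}x^2\Big].
\]
The second claim follows from
\begin{equation}\label{eq:avg}
\frac1m\sum_\ell\|V\|_{B_\ell}^2\asymp\|V\|_A^2 .
\end{equation}
This is trivial for $q=K$. Otherwise it follows by counting the occurrences of each $\|v_k-v_h\|^2$ with Assumption~\ref{asB}.

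For (b), the logarithm of $\pi_k\pi_h'/(\pi_h\pi_k')$ is $\ip{(\theta_k-\theta_k')-(\theta_h-\theta_h')}x$. By the mean value theorem, the $(k,h)$ summand is one quarter of the square of this logarithm, times a number between $\pi_k\pi_h'$ and $\pi_h\pi_k'$. Now apply \eqref{eq:reg} with the minimum and the maximum of these two products. \qed

\medskip
The bounds \eqref{eq:reg} also show that a change of measure by a regular density preserves (A1), with other constants. This justifies the example in Section~\ref{sec:het}.

\subsubsection*{Proof of Lemma~\ref{lem2}}
(a) By taking differences, it suffices to count the $V\in\Lambda_r$ with $\|V\|_A\le2r$. The integer matrix $\Xi=2\sqrt s\,V/r$ has $a\|\Xi\|_A^2\le16as$. The differences of its consecutive columns therefore have total squared norm at most $64as$. They determine $\Xi$, whose last column is zero. Together they form an integer vector of length at most $ad$ and $\ell_1$ norm at most $64as$. With $t=s/(ed)$, the number of such vectors is at most
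\[
t^{-64as}\Big(\sum_{i\in\mathbb Z}t^{|i|}\Big)^{ad}\le t^{-64as}e^{4tad}\le e^{66D}.
\]
(b) Round each nonzero entry of $\Theta-\Theta'$ randomly to an adjacent grid point, preserving its mean. Each column moves by at most $\sqrt{2s}\cdot r/(2\sqrt s)\le r$. The result always lies in $\mathcal V_r$ and has mean $\Theta-\Theta'$. \qed

\subsubsection*{Proof of Lemma~\ref{lem3}}
In this proof no constant depends on $M$. Write $G_\ell=G_\ell(U)$ and
\begin{gather*}
S_\ell=\ip{G_\ell}V,\qquad W_\ell=|G_\ell|_V,\qquad Y_\ell=S_\ell\one\{W_\ell\le\tau\},\\
z_\ell=\nu\big(r^2+\|V\|_{B_\ell}^2+\|U-\Ts\|_{B_\ell}^2\big).
\end{gather*}

\textbf{Step 1: The local scales.} We claim that
\begin{equation}\label{eq:z}
\sum_\ell z_\ell\le Cmz,\qquad \sum_\ell z_\ell^2\le Cmz\zeta .
\end{equation}
For $q=K$ this holds because $z\le z_\ell\le14z$. Otherwise $A=[K]$, and the first bound follows from \eqref{eq:avg}. For the second, put $\beta_k=\|v_k-\bar v\|^2$, with $\bar v$ the average over $[K]$. Then $\beta_k\le Cb^2$, $\sum_k\beta_k\le CKr^2$ and $\|V\|_{A_\ell}^2\le q^{-1}\sum_{k\in A_\ell}\beta_k$. Summing Assumption~\ref{asB} over the partners of a class shows that each class is held by at most $2C_1mq/K$ machines. Hence
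\[
\frac1m\sum_\ell\|V\|_{A_\ell}^4\le\frac C{K^2}\Big(\sum_k\beta_k\Big)^2+\frac C{qK}\sum_k\beta_k^2\le Cr^2\Big(r^2+\frac{b^2}q\Big).
\]
The same argument applies to $U-\Ts$, which proves \eqref{eq:z}.

\textbf{Step 2: Moments and tails.} The variable $S_\ell$ is a sum of $n$ independent copies of $Z=\one\{y\in B_\ell\}\ip{v_{\tilde y}-v_y}x$. Since $\|v_k-v_h\|\le Cb$, Lemma~\ref{lem1}(c) gives $n\E|Z|^p\le(C\sqrt p)^pb^{p-2}z_\ell$ for $p\ge2$. Expanding the exponential and using $b\le1$ gives $\E e^{\lambda Z}\le1+\lambda\E Z+C\lambda^2z_\ell/n$ for $|\lambda|\le1$. With \eqref{eq:mean} and Lemma~\ref{lem1}(a), we obtain
\begin{equation}\label{eq:mgf}
|\E S_\ell|\le Cz_\ell,\qquad \E e^{\lambda(S_\ell-\E S_\ell)}\le e^{C\lambda^2z_\ell}\quad(|\lambda|\le1).
\end{equation}
If $z_\ell\le1$, the cases $p=2,4$ also give $\E S_\ell^2\le Cz_\ell$ and $\E S_\ell^4\le Cz_\ell(b^2+z_\ell)$. We next show that
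\begin{align}
\E W_\ell^4&\le C\kappa^2z_\ell(b^2+z_\ell)&&\text{if }z_\ell\le1,\label{eq:W4}\\
\PP\big(W_\ell>Ct(z_\ell+\sqrt{\kappa z_\ell})\big)&\le2e^{-tz_\ell}&&\text{for all }t\ge1.\label{eq:Wt}
\end{align}
Under Option~I, $W_\ell=|S_\ell|$, and both follow from the preceding bounds.

Under Option~II, $a=2$, $z_\ell\asymp z$ and $b\asymp r$. Let $n'$ be the number of local labels in $A$. It is binomial with mean at most $C\nu$. Given $n'$, each $\ip{G_\ell}{V'}$ with $V'\in\mathcal V_r$ is a sum of $n'$ i.i.d.\ variables. By \eqref{eq:mean} and Lemma~\ref{lem1}(a),(c), these have mean at most $Cr^2$ in absolute value and sub-Gaussian norm at most $Cr$. Hoeffding's inequality and Lemma~\ref{lem2}(a) give, for all $t'\ge0$,
\begin{equation}\label{eq:cond}
\PP\big(W_\ell>Cn'r^2+Cr\sqrt{n'(D+t')}\ \big|\ n'\big)\le e^{-t'}.
\end{equation}
Therefore $\E W_\ell^4\le C(\nu+\nu^4)r^8+CD^2(\nu+\nu^2)r^4$, which implies \eqref{eq:W4}. Next, $\E e^{n'}\le e^{C\nu}$ and $z_\ell\le C\nu$ give $\PP(n'>Ct\nu)\le e^{-tz_\ell}$. Taking $t'=tz_\ell$ in \eqref{eq:cond} proves \eqref{eq:Wt}.

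\textbf{Step 3: Approximate symmetry.} Exchanging $y$ and $\tilde y$ on the event $y\in B_\ell$ changes the sign of a summand in \eqref{eq:msg}. By Lemma~\ref{lem1}(b), it changes the law of $(x,y,\tilde y)$ by at most $Cz_\ell/n$ in $H^2$. This quantity is subadditive over products and does not increase under maps. So the laws $Q$ of $G_\ell$ and $Q'$ of $-G_\ell$ satisfy $H^2(Q,Q')\le Cz_\ell$. For any odd function $\chi$, the Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:odd}
|\E\chi(G_\ell)|=\frac12\Big|\int\chi\,(dQ-dQ')\Big|\le H(Q,Q')\sqrt{\E\chi(G_\ell)^2}\le C\sqrt{z_\ell\,\E\chi(G_\ell)^2}.
\end{equation}

\textbf{Step 4: One trimmed message.} Call $\ell$ \emph{light} if $z_\ell\le\sqrt M\zeta$. In that case $\tau\ge\sqrt M\,(z_\ell+\sqrt{\kappa(b^2+z_\ell)})$. Put $\delta_\ell=M^{-1/2}$ for light $\ell$, and $\delta_\ell=1$ otherwise. We claim that
\begin{equation}\label{eq:Y}
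\log\E e^{\lambda(Y_\ell-\E S_\ell)}\le C(\lambda^2+\delta_\ell)z_\ell\qquad(|\lambda|\le1/2).
\end{equation}

Suppose first that $z_\ell\le1$. The difference $S_\ell-Y_\ell$ is an odd function of $G_\ell$, with second moment at most $Cz_\ell$. For light $\ell$, \eqref{eq:W4} improves this to
\[
\E(S_\ell-Y_\ell)^2\le\tau^{-2}\sqrt{\E S_\ell^4\,\E W_\ell^4}\le Cz_\ell/M .
\]
By \eqref{eq:odd}, $|\E Y_\ell-\E S_\ell|\le C\delta_\ell z_\ell$ in both cases. Symmetrization, $|Y_\ell|\le|S_\ell|$ and \eqref{eq:mgf} give
\[
\E e^{\lambda(Y_\ell-\E Y_\ell)}\le\E\cosh(2\lambda Y_\ell)\le\E\cosh(2\lambda S_\ell)\le\cosh(2\lambda\E S_\ell)\,e^{C\lambda^2z_\ell}.
\]
Since $\cosh t\le e^{t^2/2}$ and $(\E S_\ell)^2\le Cz_\ell$, \eqref{eq:Y} follows.

Suppose now that $z_\ell>1$. Splitting according to whether $W_\ell\le\tau$,
\[
\E e^{\lambda(Y_\ell-\E S_\ell)}\le e^{C\lambda^2z_\ell}+e^{Cz_\ell}\PP(W_\ell>\tau).
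\]
This proves \eqref{eq:Y} when $\delta_\ell=1$. For light $\ell$ and large $M$, \eqref{eq:Wt} bounds the last term by $2e^{(C-c\sqrt M)z_\ell}\le M^{-1/2}$. So \eqref{eq:Y} holds again.

\textbf{Step 5: The trimmed average.} By \eqref{eq:z},
\[
\sum_\ell\delta_\ell z_\ell\le M^{-1/2}\sum_\ell\big(z_\ell+z_\ell^2/\zeta\big)\le CM^{-1/2}mz .
\]
By \eqref{eq:mean}, \eqref{eq:Y} and independence, for $0<\lambda\le1/2$,
\[
\PP\Big(\Big|\frac1m\sum_\ell Y_\ell-\nu\ip{\nabla F(U)}V\Big|>\frac{\varepsilon z}2\Big)\le2\exp\Big\{mz\Big(C\lambda^2+\frac C{\sqrt M}-\frac{\lambda\varepsilon}2\Big)\Big\}.
\]
Choose $\lambda$ small and then $M$ large, so that the right side is at most $2e^{-cmz}$. Any message contributes at most $\tau/m$ in absolute value to $\widehat g(V)$. Replacing at most $\alpha m$ messages therefore changes $\widehat g(V)$ by at most $2\alpha\tau\le\varepsilon z/2$.

\textbf{Step 6: The metric median.} This rule is used only for identically distributed machines and $z>M\kappa$. Let $\bar G=\E G_\ell$. By \eqref{eq:mgf}, and a union bound over $\mathcal V_r$ under Option~II,
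\[
\PP(|G_\ell-\bar G|_V>\varepsilon z/3)\le2e^{66\kappa-c'z}\le e^{-c'z/2}
\]
for a constant $c'>0$ and large $M$. Put $\gamma=1/2-\bar\alpha$. The probability that at least $\gamma m$ machines have such a deviation is at most $2^me^{-c'\gamma mz/2}\le e^{-cmz}$. Otherwise, more than $m/2$ of the received messages are within $\varepsilon z/3$ of $\bar G$. The ball defining the metric median then has radius at most $2\varepsilon z/3$ and contains one of them. Its center is within $\varepsilon z$ of $\bar G$, which proves the lemma. \qed

\subsection{Proofs of Theorems~\ref{thm3} and \ref{thm4}(b)}
Take $A=[K]$. Let $P_{\ell,\Theta}$ be the law of one observation on machine $\ell$, and define the pseudometric $d_H$ by $d_H^2(\Theta,\Theta')=m^{-1}\sum_\ell H^2(P_{\ell,\Theta},P_{\ell,\Theta'})$. Every matrix $\widehat\Theta$ satisfies $\mathcal R(\widehat\Theta)\ge d_H^2(\widehat\Theta,\Ts)$. For probability vectors $\pi,\pi'$, Lagrange's identity gives
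\[
\sum_k(\sqrt{\pi_k}-\sqrt{\pi_k'})^2\ge1-\Big(\sum_k\sqrt{\pi_k\pi_k'}\Big)^2=\frac12\sum_{k,h}\big(\sqrt{\pi_k\pi_h'}-\sqrt{\pi_h\pi_k'}\big)^2 .
\]
By Lemma~\ref{lem1}(b) and \eqref{eq:avg}, $d_H(\Theta,\Theta')\ge c\|\Theta-\Theta'\|_{[K]}$ for parameters satisfying (A2).

An estimator whose error is below half the separation of a finite family identifies the true member. It thus suffices to construct families, separated in $\|\cdot\|_F$, $\|\cdot\|_{1,1}$ or $\|\cdot\|_{[K]}$, on which every test errs with worst-case probability at least $1/7$. A sum is at most twice its larger term, so we treat the sampling and Byzantine terms separately.

\textbf{Step 1: The sampling term.} All machines are honest here. Put $K'=\lfloor K/2\rfloor$, $p=K's$ and $Q=2\lfloor d/s\rfloor$. Fix $s$ disjoint blocks of $\lfloor d/s\rfloor$ rows. In each block of each of the first $K'$ columns, place one entry $\pm\delta/\sqrt s$, where $\delta\le R$. Set all other entries to zero. These matrices correspond to words of length $p$ over $Q$ letters.

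A Hamming ball of radius $p/8$ has at most $2^{0.55p}Q^{p/8}\le Q^{0.7p}$ words. A greedy choice gives a family $\mathcal C$ with pairwise Hamming distances at least $p/8$ and $\log|\mathcal C|\ge0.3\,p\log Q\ge cKs_d$. The difference $\Delta$ of two distinct members satisfies
\[
\|\Delta\|_F\ge c\sqrt K\delta,\qquad \|\Delta\|_{1,1}\ge cK\sqrt s\,\delta,\qquad \|\Delta\|_{[K]}^2\ge\frac{\|\Delta\|_F^2}{2K}\ge c\delta^2 .
\]
The third bound holds because at least half of the columns vanish. By Lemma~\ref{lem1}(a), the divergence between the laws of the full sample under two members is at most $2LN\delta^2$. This is at most $\frac12\log|\mathcal C|$ for $\delta=c\min\{1,\sqrt{Ks_d/N}\}$.

We use Birg\'e's inequality \citep[Corollary~2.18]{massart}: for $I\ge2$ laws with pairwise Kullback--Leibler divergences at most $\mathcal K$, the smallest success probability of any test is at most $\max\{2e/(2e+1),\mathcal K/\log I\}$. Since $1/(2e+1)>1/7$, all the sampling terms follow.

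\textbf{Step 2: An attack on a few classes.} Assume $\alpha>0$. Let $v$ have $s$ entries equal to $\delta/\sqrt s$ and the others zero, where $\delta\le R$. For an integer $1\le j\le K/2$, compare $\Theta=0$ with the matrix $\Theta'$ whose first $K-j$ columns equal $v$ and whose last $j$ columns vanish. Then $\|\Theta'\|_{[K]}^2\ge j\delta^2/(2K)$.

Let $j_\ell$ be the number of the last $j$ classes that lie in $A_\ell$, and put $\phi=j_\ell/q$. Given $x$, their total probability is $\phi$ under $\Theta$, and $\phi e^{-\ip vx}/(\phi e^{-\ip vx}+1-\phi)$ under $\Theta'$. These differ by at most $\phi|e^{-\ip vx}-1|$. Within this group and within its complement, labels are uniform under both parameters. So the total variation distance for one observation is at most $C\phi\delta$. By Lemma~\ref{lem1}(a), the divergence is at most $C\phi\delta^2$.

Let $P_\ell,P_\ell'$ be the two laws of the whole local sample, and let $t_\ell$ be their total variation distance. Subadditivity, Pinsker's inequality and integrality of $j_\ell$ give
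\[
t_\ell\le\min\{1,\ C\delta nj_\ell/q,\ C\delta\sqrt{nj_\ell/q}\}\le Cj_\ell\min\{1,\ \delta\sqrt{n\bar q}/q\}.
\]
Since $\sum_\ell j_\ell\le Cmjq/K$, there is a constant $C_2\ge1$ with
\begin{equation}\label{eq:budget}
\sum_\ell t_\ell\le C_2\frac{mj}K\min\{q,\ \delta\sqrt{n\bar q}\}.
\end{equation}

Suppose that the right side is at most $\alpha m/10$. Following the two-point argument of \citet{chen}, we use the identity
\[
\frac{P_\ell+(P_\ell'-P_\ell)_+}{1+t_\ell}=\frac{P_\ell'+(P_\ell-P_\ell')_+}{1+t_\ell}.
\]
The adversary selects each machine $\ell$ independently with probability $t_\ell/(1+t_\ell)$. A selected machine replaces its sample by a draw from $(P_\ell'-P_\ell)_+/t_\ell$ under $\Theta$, or from $(P_\ell-P_\ell')_+/t_\ell$ under $\Theta'$. It then follows the protocol. The output has the same law under both parameters.

If more than $\alpha m$ machines are selected, the adversary cancels the attack. By Markov's inequality this has probability at most $1/10$, so the two output laws are within $1/5$ in total variation. In the model of Section~\ref{sec:soft} all $t_\ell$ are equal and at most $1/20$, so leaving machine~$1$ honest raises this bound only to $1/4$. Every test therefore errs with probability at least $3/8$ under one of the two parameters.

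\textbf{Step 3: Choice of $j$ and $\delta$.} Put $C_0=10C_2$. For small $c$, each of the following choices makes the right side of \eqref{eq:budget} at most $\alpha m/10$.
\begin{itemize}
\item[(i)] Take $j=1$ and $\delta=c\min\{1,\alpha K/\sqrt{n\bar q}\}$. If $\alpha K\le\sqrt{n\bar q}$, then $\|\Theta'\|_{[K]}^2\gtrsim\alpha^2K/(n\bar q)$.
\item[(ii)] If $n\le q$ and $\alpha K\ge n$, take $j=\lfloor\alpha K/n\rfloor$ and $\delta=c$. Then $\|\Theta'\|_{[K]}^2\gtrsim\alpha/n$.
\item[(iii)] If $\alpha K\ge C_0q$, take $j=\lfloor\alpha K/(C_0q)\rfloor$ and $\delta=c$. Then $\|\Theta'\|_{[K]}^2\gtrsim\alpha/q$.
\end{itemize}
For $q=K$, choice (i) has $\delta\asymp\min\{1,\alpha\sqrt{K/n}+\alpha K/n\}$, $\|\Theta'\|_F=\sqrt{K-1}\,\delta$ and $\|\Theta'\|_{1,1}=(K-1)\sqrt s\,\delta$. With Step~1, this proves the first two inequalities of Theorem~\ref{thm3}.

Next suppose $\alpha K\le q$. Either $\alpha K\le\sqrt{n\bar q}$ and (i) applies, or $\sqrt{n\bar q}<\alpha K\le q$. The latter forces $n<q$ and $\alpha K>n$, so (ii) applies. In both cases $\|\Theta'\|_{[K]}^2\gtrsim\min\{\alpha^2K/(n\bar q),\alpha/\bar q\}$. For $q=K$ this minimum equals $\omega$, which completes the proof of Theorem~\ref{thm3}. It also proves Theorem~\ref{thm4}(b) for $\alpha\le\alpha_0q/K$.

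Finally, if $\alpha K\ge C_0q$, use (ii) when $n\le q$ and (iii) when $n>q$. Both give $\|\Theta'\|_{[K]}^2\gtrsim\alpha/\bar q$, which completes the proof of Theorem~\ref{thm4}(b). \qed

\begin{thebibliography}{99}
\bibitem[Abramovich et~al.(2021)]{abramovich} F.~Abramovich, V.~Grinshtein and T.~Levy. Multiclass classification by sparse multinomial logistic regression. \emph{IEEE Trans. Inform. Theory}, 2021. arXiv:2003.01951.
\bibitem[Bateni and Dalalyan(2020)]{bateni} A.-H.~Bateni and A.~S.~Dalalyan. Confidence regions and minimax rates in outlier-robust estimation on the probability simplex. \emph{Electron. J. Statist.}, 2020.
\bibitem[Begg and Gray(1984)]{begg} C.~B.~Begg and R.~Gray. Calculation of polychotomous logistic regression parameters using individualized regressions. \emph{Biometrika}, 1984.
\bibitem[Chen et~al.(2018)]{chen} M.~Chen, C.~Gao and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.}, 2018.
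\bibitem[Garber and Hazan(2016)]{garber} D.~Garber and E.~Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. \emph{SIAM J. Optim.}, 2016.
\bibitem[Hsu and Sabato(2016)]{hsu} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.}, 2016.
\bibitem[Jaggi(2013)]{jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem[Jordan et~al.(2019)]{jordan} M.~I.~Jordan, J.~D.~Lee and Y.~Yang. Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.}, 2019.
\bibitem[K\"unsch et~al.(1989)]{kunsch} H.~R.~K\"unsch, L.~A.~Stefanski and R.~J.~Carroll. Conditionally unbiased bounded-influence estimation in general regression models, with applications to generalized linear models. \emph{J. Amer. Statist. Assoc.}, 1989.
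\bibitem[Le~Cam(1973)]{lecam} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1973.
\bibitem[Lugosi and Mendelson(2021)]{lugosi} G.~Lugosi and S.~Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.}, 2021.
\bibitem[Massart(2007)]{massart} P.~Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem[McFadden(1989)]{mcfadden} D.~McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. \emph{Econometrica}, 1989.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski} A.~S.~Nemirovski and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Qiao and Valiant(2018)]{qiao} M.~Qiao and G.~Valiant. Learning discrete distributions from untrusted batches. \emph{ITCS}, 2018. arXiv:1711.08113.
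\bibitem[Tian et~al.(2023)]{tian} Y.~Tian, H.~Rusinek, A.~V.~Masurkar and Y.~Feng. $\ell_1$-penalized multinomial regression: estimation, inference, and prediction, with an application to risk factor identification for different dementia subtypes. arXiv:2302.02310, 2023.
\bibitem[Tu et~al.(2023)]{tu} J.~Tu, W.~Liu and X.~Mao. Byzantine-robust distributed sparse learning for $M$-estimation. \emph{Machine Learning}, 2023.
\bibitem[Wang et~al.(2026a)]{source} Y.~Wang, Y.~Sun, B.~Li and K.~Li. Byzantine-robust distributed sparse softmax regression. arXiv:2611.09110, 2026.
\bibitem[Wang et~al.(2026b)]{revisited} Y.~Wang, L.~Zhang and K.~Li. Byzantine-robust distributed sparse learning revisited. arXiv:2605.13283, 2026.
\bibitem[Yin et~al.(2018)]{yin} D.~Yin, Y.~Chen, K.~Ramchandran and P.~Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. \emph{ICML}, 2018.
\bibitem[Zhu et~al.(2023)]{zhu} B.~Zhu, L.~Wang, Q.~Pang, S.~Wang, J.~Jiao, D.~Song and M.~I.~Jordan. Byzantine-robust federated learning with optimal statistical rates. \emph{AISTATS}, 2023. arXiv:2205.11765.
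\end{thebibliography}

\end{document}
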